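# Sparse Approximate Inverse Factors of Weighted Fusion Matrices, with a Lasso for Walk-Summable Designs of Known Covariance

Claude

*Autonomous unpublished manuscript*

## Abstract

**Summary.** The weighted fusion penalty of Daye and Jeng is the quadratic form of a symmetric diagonally dominant matrix. We prove that every positive definite $p\times p$ matrix $\Theta$ of this kind has a factor $\mathbf G$, with $O(\log^3p)$ nonzero entries per row, such that $\Theta^{-1}\preceq \mathbf G\mathbf G^T\preceq O(\log^2p)\,\Theta^{-1}$. The bounds do not depend on the graph, the weights or the condition number. In the worst case, polylogarithmic distortion requires at least order $\log p/\log\log p$ entries in some row.

There are two consequences for regression. First, up to a factor $O(\log^2p)$, every weighted fusion penalty is a ridge penalty on the effects of soft groups, with each variable in $O(\log^3p)$ groups. Second, for Gaussian predictors with a known walk-summable covariance, one lasso on group sums predicts any $k$-sparse signal with squared error $O(\sigma^2k\log^5p/n)$, with high probability, once $n\gtrsim k\log^5p$. No eigenvalue or treewidth condition is needed. Up to logarithmic factors, this extends to sums and Kronecker products of a fixed number of given walk-summable covariances. On all these designs, a change of variables turns any sparse single-index model into a sparse model with polylogarithmic condition number.

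**Keywords:** Graph Laplacian; Lasso; Multicollinearity; Preconditioning; Walk-summability; Weighted fusion

## 1 Introduction

The setting of this paper is the linear model

$$\mathbf y=\mathbf X\beta^*+\epsilon, \tag{1}$$

with $n$ observations, $p$ predictors, and i.i.d. errors of mean 0 and variance $\sigma^2$. A vector is $k$-sparse if it has at most $k$ nonzero entries. We write $\preceq$ for the positive semi-definite order, $\|v\|_\Sigma^2=v^T\Sigma v$, and

$$\ell=\lceil\log_2p\rceil+1 .$$

Best subset regression predicts a $k$-sparse signal with squared error $O(\sigma^2k\log p/n)$, however the predictors are correlated. The lasso (Tibshirani, 1996) matches this under a restricted eigenvalue condition (Bickel et al., 2009), and it can be much worse without one (Zhang et al., 2017). Following the elastic net of Zou and Hastie (2005), Daye and Jeng (2007) proposed writing the correlations into the penalty. Their *weighted fusion* adds to the lasso criterion a multiple of

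$$\beta^T\mathbf W\beta=\sum_{i<j}w_{ij}(\beta_i-s_{ij}\beta_j)^2, \tag{2}$$

where $s_{ij}$ is the sign of the correlation between predictors $i$ and $j$, and $w_{ij}\ge0$ grows with its size. Two hopes lie behind the proposal. A pairwise penalty should organize the variables into groups, and a convex penalty built from correlations should undo the harm of collinearity.

Kelner et al. (2021) posed the second hope as a general question. For which covariances $\Sigma$ is there a matrix $\mathbf S$ such that the penalty $\|\mathbf S^T\beta\|_1$ solves sparse regression with $N(0,\Sigma)$ predictors? They showed how to use a sparse factor of $\Sigma$ for this purpose, and they constructed one when the graph of $\Sigma^{-1}$ has small treewidth.

Three gaps remain.

1. The grouping theorems of Daye and Jeng compare two coefficients at a time and do not identify any groups. For the $L1$ version of (2) with positive signs, the decomposition of Räcke (2002) supplies nested groups. We know of no counterpart for the quadratic penalty with arbitrary weights.

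2. The error bound of Kelner et al. (2021) grows at least linearly with the treewidth. Treewidth is $\sqrt p$ for a square lattice and can be of order $p$ for a graph of bounded degree. Later methods allow a few outlying eigenvalues or a few latent factors (Kelner et al., 2023; 2024), but not collinearity in many directions and at many scales.

3. Call $\Sigma\succ0$ *walk-summable* if $\Sigma^{-1}$ is diagonally dominant after a rescaling of the variables. Up to boundary cases, this is the class of Malioutov et al. (2006); see Ruozzi et al. (2009). It contains all Gaussian tree models, all Gaussian free fields, and all models with nonnegative partial correlations. Kelner et al. (2020) obtain the slow rate $\sigma^2\sqrt{k\log p/n}$ here. They require the predictors and the response to be *jointly* walk-summable, which restricts $\beta^*$.

We address all three gaps with one theorem about matrices of the form (2). For every positive definite, diagonally dominant $\Theta$, there is a matrix $\mathbf G$ with $O(\log^3p)$ nonzero entries in each row and

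$$\Theta^{-1}\preceq\mathbf G\mathbf G^T\preceq40\,\ell^2\,\Theta^{-1}. \tag{3}$$

When $\Theta$ is a penalty matrix, the columns of $\mathbf G$ are the groups that weighted fusion uses implicitly. When $\Theta$ is the known precision matrix of the predictors, they give a convex penalty that removes the effect of collinearity on prediction, up to logarithmic factors.

Sparse approximate Cholesky factors of $\Theta$ itself are known (Kyng and Sachdeva, 2016). So are factors of $\Theta^{-1}$ that are products of many sparse matrices (Cheng et al., 2015). These can be applied quickly, but the resulting factor of $\Theta^{-1}$ is in general dense, so it does not preserve the sparsity of $\beta^*$. A single sparse factor is known for elliptic operators on Euclidean domains (Bramble et al., 1990; Schäfer et al., 2021) and for small treewidth (Kelner et al., 2021). To our knowledge, (3) is the first such result for arbitrary graphs and weights.

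Section 2 constructs the groups, applies them to weighted fusion, and gives lower bounds. Section 3 treats regression with correlated predictors. Computation is discussed in Section 4, and examples follow in Section 5. All proofs are in the Appendix.

## 2 Group factorization

### 2.1 Definition

We call a symmetric matrix $\Theta$ a *fusion matrix* if

$$f^T\Theta f=\sum_{i<j}w_{ij}\big(f(i)-s_{ij}f(j)\big)^2+\sum_id_if(i)^2 \tag{4}$$

for finite $w_{ij}\ge0$, $d_i\ge0$ and $s_{ij}\in\{-1,1\}$. These are exactly the symmetric matrices with $\Theta_{ii}\ge\sum_{j\ne i}|\Theta_{ij}|$ for all $i$. The matrix $\mathbf W$ in (2) is the case where every $d_i=0$.

Let $\Sigma\neq0$ be positive semi-definite. A *group system* for $\Sigma$, with *load* $\Lambda$ and *distortion* $\kappa$, consists of vectors $u_1,\dots,u_M\in\mathbb R^p$ and weights $\pi_a>0$ with the following properties.

- **(G1)** $u_au_a^T\preceq\Sigma$ for every $a$.
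- **(G2)** $\Sigma\preceq\mathbf F\preceq\kappa\Sigma$, where $\mathbf F=\sum_a\pi_au_au_a^T$.
- **(G3)** $\sum_{a:\,u_a(i)\ne0}\pi_a\le\Lambda$ for every variable $i$.

The support of $u_a$ is a group of variables, and its entries are signed degrees of membership. Property (G1) fixes their scale, and (G2) says that the groups reproduce $\Sigma$. Property (G3) limits the total weight of the groups that contain any one variable. Comparing a nonzero diagonal entry of $\Sigma$ with that of $\mathbf F$ shows that $\Lambda\ge1$ and $\kappa\ge1$.

### 2.2 Determining the groups

Let $\Theta$ be a positive definite fusion matrix and $\Sigma=\Theta^{-1}$. The construction has two steps.

First, list the variables in a uniformly random order $z_1,\dots,z_p$, and put $A_m=\{z_1,\dots,z_m\}$. Let $h_m$ be the column of $\Sigma_{\cdot A_m}(\Sigma_{A_mA_m})^{-1}$ indexed by $z_m$. Thus, for $x\sim N(0,\Sigma)$, the number $h_m(i)$ is the coefficient of $x_{z_m}$ in the regression of $x_i$ on $x_{A_m}$. Let $\tau_m^2$ be the variance of $x_{z_m}$ given $x_{A_{m-1}}$. Then

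$$\Sigma=\sum_{m=1}^p\tau_m^2\,h_mh_m^T \tag{5}$$

is the Cholesky decomposition of $\Sigma$ in this order.

Second, cut each $h_m$ into $\ell$ layers. Put $b_j=2^{-j}$ for $0\le j<\ell$, and $b_\ell=0$. For $j=1,\dots,\ell$, define

$$t_j=b_{j-1}-b_j,\qquad\phi_j(x)=\operatorname{sgn}(x)\min\{(|x|-b_j)_+,\,t_j\}.$$

Then $\sum_j\phi_j(x)=x$ for $|x|\le1$. With $\phi_j$ applied entrywise, the groups and their weights are

$$u_{mj}=\frac{\tau_m}{\sqrt{t_j}}\,\phi_j(h_m),\qquad\pi_{mj}=\ell\,t_j. \tag{6}$$

**Theorem 1.** *Let $\Theta$ be any positive definite fusion matrix. With probability at least $1/2$, the random order satisfies*

$$\max_i\sum_{m=1}^p|h_m(i)|\le2\ell. \tag{7}$$

*Whenever (7) holds, the $p\ell$ vectors and weights in (6) form a group system for $\Theta^{-1}$ with load $5\ell^2$ and distortion $10\ell^2$.*

Remark 1: The Cholesky columns are usually dense, and a low layer may contain almost every variable. However, its weight is proportional to its height. The load of variable $i$ is therefore controlled by $\sum_m|h_m(i)|$, which the random order keeps small.

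Remark 2: Several ingredients are borrowed. Dyadic slicing is the truncation method of Maz'ya (2011). Schild et al. (2018) used an energy bound for level sets of hitting probabilities, together with vertex elimination, to study electrical flows. The harmonic sum produced by a random order appears in Calinescu et al. (2005). Bounding a largest eigenvalue by an overlap count is standard in domain decomposition (Toselli and Widlund, 2005).

Sampling the groups according to their weights, in the manner of Spielman and Srivastava (2011), turns small load into exact sparsity.

**Theorem 2.** *If $\Sigma$ has a group system with load $\Lambda$ and distortion $\kappa$, then there is a matrix $\mathbf G$, with at most $18\Lambda\log(6p)$ nonzero entries per row, such that*

$$\Sigma\preceq\mathbf G\mathbf G^T\preceq4\kappa\Sigma .$$

*In particular, every positive definite fusion matrix $\Theta$ satisfies (3) for some $\mathbf G$ with at most $90\,\ell^2\log(6p)$ nonzero entries per row.*

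### 2.3 Grouping effect

We now return to the penalty (2), whose matrix may be singular.

**Theorem 3.** *For any finite weights $w_{ij}\ge0$ and any signs $s_{ij}\in\{-1,1\}$, there are matrices $\mathbf Z$ and $\mathbf G$ with the following properties. The columns of $\mathbf Z$ have disjoint supports and span the null space of $\mathbf W$. Each row of $\mathbf G$ has at most $90\,\ell^2\log(6p)$ nonzero entries. The function*

$$\tilde J(\beta)=\min\{\|c\|^2:\ \beta=\mathbf Z\alpha+\mathbf Gc\ \text{ for some }\alpha\}$$

*satisfies*

$$\tilde J(\beta)\le\beta^T\mathbf W\beta\le40\,\ell^2\,\tilde J(\beta)\qquad\text{for all }\beta. \tag{8}$$

Remark 1: Least squares penalized by $\tilde J$ is ridge regression on the group sums $\mathbf X\mathbf G$, with $\mathbf X\mathbf Z$ unpenalized. Fusing coefficients and aggregating predictors (Park et al., 2007; Bühlmann et al., 2013) have been developed as separate remedies for collinearity. Theorem 3 shows that every fusion penalty is close to an aggregation penalty. It compares the two penalties and does not assert that their minimizers are close.

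Remark 2: The theorem is deterministic. It covers the sample-based weights $|\rho_{ij}|^\gamma/(1-|\rho_{ij}|)$ of Daye and Jeng for all $n$, $p$ and $\gamma>0$, provided $|\rho_{ij}|<1$ for $i\ne j$.

One might hope for a bounded number of groups per variable, or for ordinary clusters with all-or-nothing membership. Both fail already for fusion along a path.

**Theorem 4.** *Let $f^T\Theta f=f(1)^2+\sum_{i=2}^p(f(i)-f(i-1))^2$. Suppose that $\Theta^{-1}\preceq\mathbf G\mathbf G^T\preceq\kappa\Theta^{-1}$ and that each row of $\mathbf G$ has at most $\Delta$ nonzero entries.*

*(a) Then $p\le(17\kappa\Delta)^{2\Delta+2}$.*

*(b) If every column of $\mathbf G$ is a multiple of a vector with entries in $\{-1,0,1\}$, then $\kappa\Delta\ge p$.*

By (a), polylogarithmic distortion forces $\Delta\gtrsim\log p/\log\log p$. By (b), hard clusters cannot keep both $\kappa$ and $\Delta$ below $\sqrt p$, whether or not they are nested.

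## 3 Group-sum lasso

In this section $\Sigma$ is the covariance of the predictors, and the columns of $\mathbf X$ are not normalized. Given a group system for $\Sigma$, we define the *group-sum lasso* by

$$\hat\beta\in\arg\min_\beta\Big\{\frac1n\|\mathbf y-\mathbf X\beta\|^2+2\lambda\,\Omega(\beta)\Big\},\qquad\Omega(\beta)=\sum_a\pi_a|u_a^T\beta|. \tag{9}$$

This is a preconditioned lasso in the sense of Kelner et al. (2021). The function $\Omega$ does not depend on $\mathbf y$ or on the sparsity.

If $\Sigma$ is walk-summable, then $\Sigma=\mathbf V\Theta^{-1}\mathbf V$ for a fusion matrix $\Theta$ and a positive diagonal matrix $\mathbf V$. Multiplying the vectors (6) by $\mathbf V$ gives a group system for $\Sigma$ with the same load and distortion.

### 3.1 Prediction error

Let $\Lambda_k$ be the largest total weight of the groups that meet a set of at most $k$ variables. For $k\ge1$ we have $1\le\Lambda_k\le k\Lambda$.

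**Theorem 5.** *Let the rows of $\mathbf X$ be i.i.d. $N(0,\Sigma)$, independent of $\epsilon$. Fix a group system for $\Sigma$ with $M$ groups and distortion $\kappa$. Let $k\ge1$, $K\ge\kappa\Lambda_k$, $\delta\in(0,1)$ and $L=\log(2M/\delta)$. Suppose that $n\ge700KL$.*

*(a) Let $\sigma>0$ and $\lambda=4\sigma\sqrt{L/n}$. With probability at least $1-2\delta-P(\|\epsilon\|^2>2n\sigma^2)$, simultaneously for all $\beta^*$ and all $k$-sparse $b$, every solution of (9) satisfies*

$$\|\hat\beta-\beta^*\|_\Sigma\le\max\Big\{112\,\sigma\sqrt{\frac{KL}{n}},\ \frac{\Omega(\beta^*-b)}{\sqrt K}\Big\}. \tag{10}$$

*(b) Let $\sigma=0$. With probability at least $1-\delta$, simultaneously for all $k$-sparse $\beta^*$, every minimizer of $\Omega(\beta)$ subject to $\mathbf X\beta=\mathbf y$ satisfies $\|\hat\beta-\beta^*\|_\Sigma=0$.*

*For every walk-summable $\Sigma$, one may take $M=p\ell$ and $K=50\,\ell^4k$.*

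Remark 1: Take $\Sigma$ walk-summable, $\beta^*$ $k$-sparse and $\delta=1/p$. Then (10) reads

$$\|\hat\beta-\beta^*\|_\Sigma^2=O\Big(\frac{\sigma^2k\log^5p}{n}\Big).$$

The size of $\beta^*$ does not enter, and its signs need not agree with the correlations. Already for $\Sigma=\mathbf I$, the minimax rate is $\sigma^2k\log(p/k)/n$ (Raskutti et al., 2011). The bound is therefore optimal over the class up to logarithmic factors.

Remark 2: Kelner et al. (2021) showed that every graph of treewidth $\mathrm{tw}$ supports a precision matrix for which every preconditioner needs at least order $\mathrm{tw}^{1/20}$ noiseless observations, at sparsity $O(\log p)$. Some restriction on $\Sigma$ is thus necessary. Part (b) shows that, for walk-summable models on *any* graph, $O(\log^6p)$ observations suffice at that sparsity. When the treewidth is small, their upper bound remains preferable: it has fewer logarithms and needs only the graph to be known.

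Remark 3: For a fixed design with Gaussian errors, take a group system for $\Sigma=\mathbf X^T\mathbf X/n$. Then (10) holds with probability at least $1-\delta$, with no condition on $n$. See the end of Appendix 7.5.

### 3.2 Beyond walk-summable designs

Walk-summability is easily lost when covariance models are combined. Group systems survive the usual combinations.

**Theorem 6.** *Let $\Sigma$ and $\Sigma'$ have group systems with load and distortion $(\Lambda,\kappa)$ and $(\Lambda',\kappa')$. Then each matrix below, when defined and nonzero, has an explicit group system with the stated parameters.*

| Matrix | Load | Distortion |
|---|---|---|
| (a) $\Sigma+\Sigma'$ | $\Lambda+\Lambda'$ | $\max(\kappa,\kappa')$ |
| (b) $\Sigma\otimes\Sigma'$ | $\Lambda\Lambda'$ | $\kappa\kappa'$ |
| (c) $\mathbf A\Sigma\mathbf A^T$, with at most $\nu$ nonzero entries per row of $\mathbf A$ | $\nu\Lambda$ | $\kappa$ |
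| (d) any $\tilde\Sigma$ with $\Sigma\preceq\tilde\Sigma\preceq c\Sigma$ | $c\Lambda$ | $c\kappa$ |

Remark 1: Consider a variance components model

$$\Sigma=\Sigma_1+\dots+\Sigma_r+\mathbf B\mathbf B^T,$$

where the $\Sigma_i$ are given walk-summable matrices and $\mathbf B$ is a given matrix with $q$ columns. The columns of $\mathbf B$, with unit weights, form a group system for $\mathbf B\mathbf B^T$ with distortion 1. Hence Theorem 5 applies with

$$M=rp\ell+q,\qquad K=10\,\ell^2(5\,\ell^2rk+q).$$

The $r$ dependency graphs may be unrelated, and the size of the convex program is polynomial in $p$, $r$ and $q$.

Remark 2: Part (b) covers separable space-time covariances. Part (c) covers subsets of the variables, and predictors that each combine a few latent variables. Together they cover entrywise products.

### 3.3 Reduction to a well-conditioned design

The factorization also applies outside least squares. Let $\mathbf G^+$ denote the Moore–Penrose inverse.

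**Theorem 7.** *Suppose that $\Sigma\preceq\mathbf G\mathbf G^T\preceq\kappa\Sigma$ and that each row of $\mathbf G$ has at most $\Delta$ nonzero entries. Let $(x,y)$ be an observation with $x\sim N(0,\Sigma)$. Draw $\zeta\sim N(0,\mathbf I)$ independently, and put*

$$\xi=\mathbf G^+x+(\mathbf I-\mathbf G^+\mathbf G)\zeta,\qquad\theta^*=\mathbf G^T\beta^* .$$

*(a) The vector $\xi$ is Gaussian, and $\kappa^{-1}\mathbf I\preceq\operatorname{cov}(\xi)\preceq\mathbf I$.*

*(b) Almost surely $\xi^T\theta^*=x^T\beta^*$, and $y$ has the same conditional law given $\xi$ as given $x$. If $\beta^*$ is $k$-sparse, then $\theta^*$ is $\Delta k$-sparse.*

*(c) For any $\hat\theta$, the vector $\hat\beta=(\mathbf G^+)^T\hat\theta$ satisfies $\|\hat\beta-\beta^*\|_\Sigma\le\|\hat\theta-\theta^*\|$.*

Remark 1: Suppose that $y$ depends on $x$ only through $x^T\beta^*$, as in logistic regression or any other single-index model. Then $(\xi,y)$ follows the same model with coefficient $\theta^*$. For a known walk-summable $\Sigma$, the new problem has sparsity $O(k\log^3p)$, dimension $O(p\log^3p)$ and condition number $O(\log^2p)$. Any procedure for well-conditioned Gaussian designs can be run on it unchanged.

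Remark 2: Conversely, any representation $x=\mathbf G\xi$ with $\operatorname{cov}(\xi)$ as in (a) forces $\Sigma\preceq\mathbf G\mathbf G^T\preceq\kappa\Sigma$. By Theorem 4, some growth of the sparsity with $p$ is unavoidable in a reduction of this form with polylogarithmic $\kappa$.

## 4 Algorithms

### 4.1 Computing the penalty

For a walk-summable $\Sigma$, the diagonal $v$ of $\mathbf V$ can be any solution of the linear inequalities

$$v_i\ge1,\qquad(\Sigma^{-1})_{ii}\,v_i\ge\sum_{j\ne i}|(\Sigma^{-1})_{ij}|\,v_j .$$

Given the rescaled matrix, the groups (6) need one Cholesky decomposition, or $O(p^3)$ arithmetic operations. Condition (7) can be read off the factor, and on average at most two orders are tried. The sampling in Theorem 2 also succeeds with probability at least $1/2$, and its outcome can be checked by counting entries and computing eigenvalues.

The estimator (9) is a generalized lasso (Tibshirani and Taylor, 2011), and hence a convex quadratic program of polynomial size. Theorem 7 offers a second route, which needs only an ordinary lasso solver.

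### 4.2 Estimated covariance

Exact knowledge of a walk-summable $\Sigma$ is not required. Suppose that $\Sigma/2\preceq\hat\Sigma\preceq2\Sigma$, with $\hat\Sigma$ independent of $(\mathbf X,\epsilon)$. The sample covariance of $Cp$ additional unlabeled Gaussian observations has this property with high probability, for an absolute constant $C$.

A symmetric matrix is a rescaled fusion matrix exactly when it is a sum of positive semi-definite matrices, each supported on at most two indices (Boman et al., 2005). Finding such a matrix $\Theta'$ with

$$\tfrac12\hat\Sigma^{-1}\preceq\Theta'\preceq2\hat\Sigma^{-1}$$

is therefore a semidefinite feasibility problem, and $\Sigma^{-1}$ is feasible. For any solution, $\Sigma'=(4\Theta')^{-1}$ is walk-summable and $\Sigma'\preceq\Sigma\preceq16\Sigma'$. By Theorem 6(d), only the constants in Theorem 5 change.

## 5 Examples

1. The four simulation designs of Daye and Jeng are autoregressive, equicorrelated, or block equicorrelated. All have nonnegative partial correlations, so all are walk-summable. Theorem 5 holds for them uniformly as the correlation parameter tends to one.

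2. For random walk predictors, $\Sigma_{ij}=\min(i,j)$, the lasso can need order $\sqrt p$ noiseless observations to recover a 2-sparse signal (Kelner et al., 2021). Those authors repair this with Haar wavelets, using the fact that the graph is a path. Theorem 5 gives a repair for the free field on any weighted graph, including lattices with arbitrarily uneven conductances.

3. Theorem 6 reaches designs in which no small set of predictors is informative. Take a graph whose shortest cycle has length $k$, and a Gaussian vector $f$ with known walk-summable covariance on its vertices. For each oriented edge $(i,j)$, let
   $$x_{ij}=f_i-f_j+\eta\,e_{ij},$$
   where the $e_{ij}$ are independent $N(0,1)$ variables, independent of $f$. By parts (a) and (c), these predictors have a group system whose load and distortion are polylogarithmic in the number of vertices, uniformly in $\eta>0$.

   Let $\beta^*$ equal $\pm1/\eta$ around a shortest cycle, with signs chosen so that $f$ cancels, and zero elsewhere. The signal then has variance $k$. Any set of fewer than $k$ edges is a forest, so the covariance of its predictors has a nonsingular limit as $\eta\to0$. Their covariance with the signal is $O(\eta)$. The variance explained by any such set therefore tends to zero, while the bound (10) is unchanged.

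## 6 Discussion

Up to logarithmic factors, a pairwise fusion matrix on any graph is described by soft groups of small overlap. This gives a precise sense in which weighted fusion groups variables. It also shows that walk-summable collinearity, when the covariance is known, can be removed by a change of variables that keeps sparse signals sparse. The penalty that achieves this acts on sums of coefficients within groups, whereas weighted fusion acts on their differences.

The results have several limits. For $p\gg n$, the regression theorems need the covariance or a constant-factor approximation to it. We do not know how to build the penalty from only $k\,\mathrm{polylog}(p)$ observations. The extensions in Section 3.2 need the components of the covariance, not only the combined matrix. Our guarantees concern prediction and noiseless recovery, not variable selection in noise. We have not optimized the constants or studied the method numerically.

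The optimal number of entries per row at polylogarithmic distortion lies between orders $\log p/\log\log p$ and $\log^3p$. We also leave open whether constant distortion is possible with polylogarithmically many entries per row.

## 7 Appendix

### 7.1 Proof of Theorem 1

Write $\mathcal E(f)=f^T\Theta f$ and $\Sigma=\Theta^{-1}$.

*Step 1: contractions.* Let $\phi$ be odd, nondecreasing and 1-Lipschitz. Then, for every $f$,

$$\mathcal E(\phi(f))\le\phi(f)^T\Theta f\le\mathcal E(f). \tag{11}$$

To see this, note that oddness gives

$$\phi(f(i))-s_{ij}\phi(f(j))=\phi(f(i))-\phi(s_{ij}f(j)).$$

This equals $\vartheta\,(f(i)-s_{ij}f(j))$ for some $\vartheta\in[0,1]$. Likewise, $\phi(f(i))=\vartheta'f(i)$ for some $\vartheta'\in[0,1]$. Since $\vartheta^2\le\vartheta\le1$, and similarly for $\vartheta'$, (11) holds term by term in (4).

*Step 2: the Cholesky columns.* For a nonempty set $A$, let $h^A_z$, $z\in A$, be the columns of $\Sigma_{\cdot A}(\Sigma_{AA})^{-1}$. From the definition,

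$$h^A_z(i)=1_{\{i=z\}}\quad(i\in A),\qquad(\Theta h_z^A)(i)=0\quad(i\notin A). \tag{12}$$

Recall that $h_m=h^{A_m}_{z_m}$. If $m<m'$, then $\Theta h_m$ is supported on $A_m$, where $h_{m'}$ vanishes. Hence $h_{m'}^T\Theta h_m=0$. Also,

$$\mathcal E(h_m)=(\Theta h_m)(z_m)=\big((\Sigma_{A_mA_m})^{-1}\big)_{z_mz_m}=\tau_m^{-2}. \tag{13}$$

The square matrix $\mathbf C$ with columns $\tau_mh_m$ thus satisfies $\mathbf C^T\Theta\mathbf C=\mathbf I$. Therefore $\mathbf C\mathbf C^T=\Sigma$, which is (5).

*Step 3: a maximum principle.* We claim that

$$\sum_{z\in A}|h_z^A(i)|\le1\qquad\text{for all }A\text{ and }i. \tag{14}$$

Let $f=\sum_{z\in A}\omega_zh^A_z$ with arbitrary signs $\omega_z=\pm1$, and let $\bar f$ be $f$ clipped to $[-1,1]$. By (12), $\bar f-f$ vanishes on $A$ and $\Theta f$ vanishes off $A$. Hence

$$\mathcal E(\bar f)=\mathcal E(f)+\mathcal E(\bar f-f).$$

But (11) gives $\mathcal E(\bar f)\le\mathcal E(f)$. Since $\Theta\succ0$, we get $\bar f=f$, so $|f(i)|\le1$. Choosing $\omega_z$ to match the sign of $h^A_z(i)$ proves (14).

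*Step 4: the random order.* Fix $i$, and let $\mathcal F_m$ be the $\sigma$-field generated by $z_{m+1},\dots,z_p$. It determines $A_m$ and every $h_{m'}$ with $m'>m$. Given $\mathcal F_m$, the index $z_m$ is uniform on $A_m$. By (14) and the inequality $2^x\le1+x$ on $[0,1]$,

$$E\big[2^{|h_m(i)|}\mid\mathcal F_m\big]\le1+\frac1m\sum_{z\in A_m}|h^{A_m}_z(i)|\le1+\frac1m .$$

Applying this for $m=1,2,\dots,p$ in turn gives

$$E\,2^{\sum_m|h_m(i)|}\le\prod_{m=1}^p\Big(1+\frac1m\Big)=p+1 .$$

Now $2^{2\ell}\ge4p^2$. By Markov's inequality and a union bound over $i$, (7) fails with probability at most $p(p+1)/(4p^2)\le1/2$. From here on, assume (7).

*Step 5: property (G1).* Each $\phi_j$ is odd, nondecreasing and 1-Lipschitz, with $\phi_j(1)=t_j$. On $A_m$, the vector $\phi_j(h_m)$ equals $t_j$ at $z_m$ and zero elsewhere. By (11), (12) and (13),

$$\mathcal E(\phi_j(h_m))\le\phi_j(h_m)^T\Theta h_m=t_j\tau_m^{-2}.$$

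Consequently,

$$\mathcal E(u_{mj})\le1. \tag{15}$$

The Cauchy–Schwarz inequality gives $(u_{mj}^Tv)^2\le\mathcal E(u_{mj})\,v^T\Sigma v\le v^T\Sigma v$ for every $v$. This is (G1).

*Step 6: property (G3).* For $j<\ell$, we have $t_j=2^{-j}$, and $\phi_j(x)\ne0$ only if $2^{-j}<|x|$. Also $t_\ell=2^{1-\ell}\le1/p$. Summing a geometric series,

$$\sum_{j:\,\phi_j(x)\ne0}t_j\le2|x|+\frac1p .$$

By (7), the groups containing variable $i$ therefore have total weight at most

$$\ell\sum_{m=1}^p\Big(2|h_m(i)|+\frac1p\Big)\le\ell(4\ell+1)\le5\ell^2=:\Lambda .$$

*Step 7: the lower bound in (G2).* By (14), $|h_m(i)|\le1$, so $h_m=\sum_j\phi_j(h_m)$. For every $v$, (5) and the Cauchy–Schwarz inequality give

$$v^T\Sigma v=\sum_m\tau_m^2(h_m^Tv)^2\le\ell\sum_{m,j}\tau_m^2\big(\phi_j(h_m)^Tv\big)^2=\sum_{m,j}\pi_{mj}(u_{mj}^Tv)^2=v^T\mathbf Fv .$$

*Step 8: the upper bound in (G2).* Index the groups by $a$. Let $\mathbf U$ have columns $\sqrt{\pi_a}\,u_a$, so that $\mathbf F=\mathbf U\mathbf U^T$, and let $f=\mathbf Uc$. Only groups containing $i$ or $j$ contribute to $f(i)-s_{ij}f(j)$, and their total weight is at most $2\Lambda$. By the Cauchy–Schwarz inequality,

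$$\big(f(i)-s_{ij}f(j)\big)^2\le2\Lambda\sum_ac_a^2\big(u_a(i)-s_{ij}u_a(j)\big)^2,\qquad f(i)^2\le\Lambda\sum_ac_a^2\,u_a(i)^2 .$$

Summing with the weights in (4) and using (15),

$$\mathcal E(\mathbf Uc)\le2\Lambda\sum_ac_a^2\,\mathcal E(u_a)\le2\Lambda\|c\|^2 .$$

So $\Theta^{1/2}\mathbf U$ has squared operator norm at most $2\Lambda$. Equivalently, $\mathbf F\preceq2\Lambda\Sigma=10\ell^2\Sigma$. □

### 7.2 Proof of Theorem 2

We use the matrix Chernoff bound (Tropp, 2012, Theorem 1.1) in the following form. If $\mathbf Y_r$ are independent $d\times d$ matrices with $0\preceq\mathbf Y_r\preceq\mathbf I$ and $\sum_rE\mathbf Y_r=\mu\mathbf I$, then

$$P\Big(\lambda_{\min}\big(\textstyle\sum_r\mathbf Y_r\big)\le\mu/2\Big)\le d\,(2/e)^{\mu/2},\qquad P\Big(\lambda_{\max}\big(\textstyle\sum_r\mathbf Y_r\big)\ge2\mu\Big)\le d\,(e/4)^\mu .$$

Both bounds are at most $de^{-\mu/8}$.

By (G1) and (G2), every $u_a$ lies in the range of $\Sigma$, and $\mathbf F$ is invertible on that range. We work in this space, of dimension $d\le p$. Put $\Pi=\sum_a\pi_a$. Since $\Sigma\preceq\mathbf F\preceq\Pi\Sigma$, we have $\Pi\ge1$. Let

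$$N=\lceil8\Pi\log(6p)\rceil,\qquad\mu=N/\Pi,$$

so that $8\log(6p)\le\mu\le9\log(6p)$.

Draw $a_1,\dots,a_N$ independently, choosing $a$ with probability $\pi_a/\Pi$. Let $\mathbf G$ have columns $\sqrt{2/\mu}\,u_{a_r}$. The matrices

$$\mathbf Y_r=\mathbf F^{-1/2}u_{a_r}u_{a_r}^T\mathbf F^{-1/2}$$

satisfy $\sum_rE\mathbf Y_r=\mu\mathbf I$. They also satisfy $\mathbf Y_r\preceq\mathbf I$, because $u_au_a^T\preceq\Sigma\preceq\mathbf F$. Outside an event of probability $2pe^{-\mu/8}$, we therefore have $\mathbf F\preceq\mathbf G\mathbf G^T\preceq4\mathbf F$.

By (G3), the number $N_i$ of nonzero entries in row $i$ is binomial with mean at most $\mu\Lambda$. Hence $E2^{N_i}\le e^{\mu\Lambda}$, and

$$P(N_i\ge2\mu\Lambda)\le(e/4)^{\mu\Lambda}\le e^{-\mu/8}.$$

The total failure probability is at most $3pe^{-\mu/8}\le1/2$. On the remaining event, $\Sigma\preceq\mathbf G\mathbf G^T\preceq4\kappa\Sigma$, and each row has at most $2\mu\Lambda\le18\Lambda\log(6p)$ nonzero entries. The last assertion follows from Theorem 1. □

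### 7.3 Proof of Theorem 3

We may assume $\mathbf W\ne0$. Form the graph whose edges are the pairs with $w_{ij}>0$. A vector $f$ lies in the null space of $\mathbf W$ exactly when $f(i)=s_{ij}f(j)$ on every edge. On each connected component, the solutions are either zero alone or the multiples of one $\pm1$ vector. Let these $\pm1$ vectors, extended by zero, be the columns of $\mathbf Z$.

Mark one index in the support of each column of $\mathbf Z$, and let $\Theta$ be $\mathbf W$ with the marked rows and columns deleted. Then $\Theta$ is a fusion matrix. It is positive definite, because a null vector of $\mathbf W$ that vanishes at the marked indices is zero. Take $\mathbf G_0$ from Theorem 2 for $\Theta$, and obtain $\mathbf G$ by inserting zero rows at the marked indices.

In any representation $\beta=\mathbf Z\alpha+\mathbf Gc$, the marked entries of $\beta$ determine $\alpha$. Let $f$ be $\beta-\mathbf Z\alpha$ restricted to the unmarked indices. Then

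$$\beta^T\mathbf W\beta=f^T\Theta f,\qquad\tilde J(\beta)=f^T(\mathbf G_0\mathbf G_0^T)^{-1}f .$$

Inverting (3) gives (8). □

### 7.4 Proof of Theorem 4

Here $(\Theta^{-1})_{ij}=\min(i,j)$. Every column $g$ of $\mathbf G$ satisfies $gg^T\preceq\kappa\Theta^{-1}$, and hence $g^T\Theta g\le\kappa$. With $g(0)=0$, this says

$$\sum_{i=1}^p\big(g(i)-g(i-1)\big)^2\le\kappa. \tag{16}$$

*Part (b).* If a nonzero column takes values in $\{0,\pm c\}$, then its first nonzero entry and (16) give $c^2\le\kappa$. Therefore $p=(\Theta^{-1})_{pp}\le(\mathbf G\mathbf G^T)_{pp}\le\Delta\kappa$.

*Part (a).* Put $R=\lfloor16\kappa\Delta\rfloor+1\le17\kappa\Delta$. The length of an integer interval $[i_0,i_1]$ is $i_1-i_0$. We prove the following claim.

> Let $0\le r\le\Delta$, and let $m\ge1$ be an integer. If $r$ columns are nonzero throughout an interval of length $R^2m$, then $r+1$ columns are nonzero throughout some subinterval of length $m$.

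Call the $r$ given columns old, and split the interval into $R$ pieces of length $Rm$. By (16), on some piece $[i_0,i_1]$ the squared increments of the old columns sum to at most $\kappa\Delta/R\le1/2$. By the Cauchy–Schwarz inequality,

$$\sum_{g\text{ old}}\big(g(i_1)-g(i_0)\big)^2\le Rm/2 .$$

The same sum over all columns is at least $i_1-i_0=Rm$, since $\mathbf G\mathbf G^T\succeq\Theta^{-1}$. At most $2\Delta$ columns contribute to it. So some column $g$ that is not old has $(g(i_1)-g(i_0))^2\ge Rm/(4\Delta)$. At one endpoint $i_*\in\{i_0,i_1\}$ we then have

$$g(i_*)^2\ge\frac{Rm}{16\Delta}>\kappa m .$$

By (16), $(g(i)-g(i_*))^2\le\kappa m$ whenever $|i-i_*|\le m$. Hence $g$ is nonzero throughout the subinterval of $[i_0,i_1]$ that has length $m$ and endpoint $i_*$. This proves the claim.

If $p-1\ge R^{2\Delta+2}$, start from $r=0$ and apply the claim $\Delta+1$ times. This produces a row with $\Delta+1$ nonzero entries, a contradiction. Thus $p\le R^{2\Delta+2}$. □

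### 7.5 Proof of Theorem 5

Given a group system, the argument follows the usual analysis of the lasso (Bickel et al., 2009).

*Step 1: a dual bound.* Put $\tilde u_a=\mathbf F^+u_a$. Since $u_au_a^T\preceq\mathbf F$,

$$(u_a^T\tilde u_a)^2\le\tilde u_a^T\mathbf F\tilde u_a=u_a^T\tilde u_a .$$

Hence $\|\tilde u_a\|_\Sigma^2\le\tilde u_a^T\mathbf F\tilde u_a\le1$. Every $z$ in the range of $\Sigma$ satisfies $z=\mathbf F\mathbf F^+z=\sum_a\pi_a(\tilde u_a^Tz)u_a$. For such $z$,

$$|z^Tv|\le\Omega(v)\max_a|\tilde u_a^Tz|\qquad\text{for all }v. \tag{17}$$

*Step 2: the noise.* The vector $\mathbf X^T\epsilon$ lies in the range of $\Sigma$ almost surely. Given $\epsilon$, each $\tilde u_a^T\mathbf X^T\epsilon$ is a centered Gaussian variable with variance at most $\|\epsilon\|^2$. With probability at least $1-2Me^{-L}=1-\delta$, all of them are at most $\|\epsilon\|\sqrt{2L}$ in absolute value. If also $\|\epsilon\|^2\le2n\sigma^2$, then (17) gives

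$$\frac1n|\epsilon^T\mathbf Xv|\le\frac\lambda2\,\Omega(v)\qquad\text{for all }v. \tag{18}$$

*Step 3: the design.* We use the theorem of Gordon (1988), combined with Gaussian concentration. Let $T$ be a nonempty subset of the unit sphere of $\mathbb R^p$. Let $\Gamma$ be an $n\times p$ standard Gaussian matrix and $g$ a standard Gaussian vector. Then, with probability at least $1-e^{-s^2/2}$,

$$\inf_{x\in T}\|\Gamma x\|\ge\sqrt{n-1}-E\sup_{x\in T}g^Tx-s .$$

Write $\mathbf X=\Gamma\Sigma^{1/2}$, and take

$$T=\{\Sigma^{1/2}v:\ \|v\|_\Sigma=1,\ \Omega(v)\le8\sqrt K\}.$$

If $T$ is empty, (19) below is trivial. Otherwise, (17) with $z=\Sigma^{1/2}g$ bounds the expected supremum by $8\sqrt K\sqrt{2\log(2M)}\le8\sqrt{2KL}$. Take $s=\sqrt{2L}$. Since $K\ge1$ and $n\ge700KL>400$, the lower bound is at least

$$\sqrt{n-1}-9\sqrt{2KL}\ge(0.99-0.49)\sqrt n .$$

So, with probability at least $1-\delta$,

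$$\frac1n\|\mathbf Xv\|^2\ge\frac14\|v\|_\Sigma^2\qquad\text{whenever }\Omega(v)\le8\sqrt K\|v\|_\Sigma. \tag{19}$$

Neither (18) nor (19) involves $\beta^*$.

*Step 4: the penalty.* Let $b$ be $k$-sparse, and let $I$ be the set of groups that meet its support. Write $\Omega_I$ and $\Omega_{I^c}$ for the corresponding parts of $\Omega$. By the Cauchy–Schwarz inequality and (G2),

$$\Omega_I(v)\le\Big(\sum_{a\in I}\pi_a\Big)^{1/2}(v^T\mathbf Fv)^{1/2}\le\sqrt K\,\|v\|_\Sigma. \tag{20}$$

Put $v=\hat\beta-\beta^*$ and $\rho=\Omega(\beta^*-b)$. Since $u_a^Tb=0$ for $a\notin I$, we have $\Omega_{I^c}(\beta^*)\le\rho$. The triangle inequality then gives

$$\Omega(\beta^*)-\Omega(\hat\beta)\le\Omega_I(v)-\Omega_{I^c}(v)+2\rho. \tag{21}$$

*Part (a).* Compare the criterion (9) at $\hat\beta$ and at $\beta^*$. By (18) and (21),

$$\frac1n\|\mathbf Xv\|^2\le\lambda\Omega(v)+2\lambda\{\Omega(\beta^*)-\Omega(\hat\beta)\}\le\lambda\{3\Omega_I(v)-\Omega_{I^c}(v)+4\rho\}. \tag{22}$$

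If $\|v\|_\Sigma\le\rho/\sqrt K$, then (10) holds. Otherwise $\rho<\sqrt K\|v\|_\Sigma$. The left side of (22) is nonnegative, so (20) gives

$$\Omega(v)\le4\Omega_I(v)+4\rho\le8\sqrt K\|v\|_\Sigma .$$

Now (19), (20) and (22) yield $\|v\|_\Sigma^2/4\le7\lambda\sqrt K\|v\|_\Sigma$. Hence

$$\|v\|_\Sigma\le28\lambda\sqrt K=112\,\sigma\sqrt{KL/n}.$$

*Part (b).* Take $b=\beta^*$, so that $\rho=0$. Since $\Omega(\hat\beta)\le\Omega(\beta^*)$, (20) and (21) give $\Omega(v)\le2\Omega_I(v)\le2\sqrt K\|v\|_\Sigma$. As $\mathbf Xv=0$, (19) gives $\|v\|_\Sigma=0$.

For walk-summable $\Sigma$, Theorem 1 gives $\kappa\Lambda_k\le10\ell^2\cdot5\ell^2k=50\,\ell^4k$.

Finally, consider the fixed design of Remark 3. There (19) is trivial, because $\|\mathbf Xv\|^2/n=\|v\|_\Sigma^2$. Each $\tilde u_a^T\mathbf X^T\epsilon$ is a centered Gaussian variable with variance at most $n\sigma^2$, so (18) holds with probability at least $1-\delta$. The rest of the proof is unchanged. □

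### 7.6 Proof of Theorem 6

*(a)* Take the union of the two systems. Property (G1) persists because $\Sigma\preceq\Sigma+\Sigma'$ and $\Sigma'\preceq\Sigma+\Sigma'$. The inequalities in (G2) and (G3) add.

*(b)* Take the vectors $u_a\otimes u'_{a'}$ with weights $\pi_a\pi'_{a'}$. Their weighted sum of outer products is $\mathbf F\otimes\mathbf F'$. On positive semi-definite matrices, the Kronecker product is monotone in each argument, which gives (G1) and (G2). The $(i,i')$ entry of $u_a\otimes u'_{a'}$ is nonzero only if both $u_a(i)$ and $u'_{a'}(i')$ are nonzero, so the loads multiply.

*(c)* Take the vectors $\mathbf Au_a$ with weights $\pi_a$. Congruence preserves (G1) and (G2). If $(\mathbf Au_a)(i)\ne0$, then $u_a$ is nonzero at one of the at most $\nu$ indices used by row $i$ of $\mathbf A$. This gives (G3).

*(d)* Keep the vectors and multiply the weights by $c$. Then $u_au_a^T\preceq\Sigma\preceq\tilde\Sigma$, and $\tilde\Sigma\preceq c\Sigma\preceq c\mathbf F\preceq c\kappa\tilde\Sigma$. □

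### 7.7 Proof of Theorem 7

Let $\mathbf P=\mathbf G^+\mathbf G$, the orthogonal projection onto the range of $\mathbf G^T$.

*(a)* The vector $\xi$ is a linear function of the Gaussian pair $(x,\zeta)$. Its covariance is $\mathbf G^+\Sigma(\mathbf G^+)^T+\mathbf I-\mathbf P$. Since $\mathbf G^+\mathbf G\mathbf G^T(\mathbf G^+)^T=\mathbf P$, the first term lies between $\kappa^{-1}\mathbf P$ and $\mathbf P$.

*(b)* The matrices $\Sigma$ and $\mathbf G$ have the same range, which contains $x$ almost surely. Hence $\mathbf G\xi=x$ and $\xi^T\theta^*=x^T\beta^*$. The vector $\xi$ determines $x$ and is a function of $(x,\zeta)$, where $\zeta$ is independent of $(x,y)$. This gives the statement on conditional laws. Finally, $\theta^*$ is a combination of at most $k$ rows of $\mathbf G$, each with at most $\Delta$ nonzero entries.

*(c)* We have $\mathbf G^T\hat\beta=\mathbf P\hat\theta$ and $\mathbf P\theta^*=\theta^*$. Therefore

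$$\|\hat\beta-\beta^*\|_\Sigma\le\|\mathbf G^T(\hat\beta-\beta^*)\|=\|\mathbf P(\hat\theta-\theta^*)\|\le\|\hat\theta-\theta^*\| .\qquad\square$$
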